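# The Kalman Rank Condition and Bootstrap Approximations for Linear Stochastic Approximation with Singular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation (LSA) is valid if the noise covariance may be singular. It is consistent in convex distance from every initial point if and only if the mean matrix and the noise covariance satisfy Kalman's rank condition. For singular noise satisfying this condition and step sizes of order $k^{-\gamma}$, its exact rate from a generic initial point is $n^{-\min(\gamma/2,\,2\gamma-1)}$. Without the condition, it can overestimate the variance of an asymptotically normal functional by a factor of three. A modified recursion of the same cost removes this defect. The proofs rest on Berry–Esseen bounds whose constants are uniform over all noise covariances.

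## 1 Introduction

The LSA algorithm estimates the solution $\theta^\star\in\mathbb R^d$ of $\bar A\theta^\star=\bar b$ from i.i.d. observations $A_k=A(Z_k)$, $b_k=b(Z_k)$ with means $\bar A$, $\bar b$. Its iterates and their Polyak–Ruppert averages are

$$\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k,\tag{1.1}$$

where $\theta_0$ is deterministic. Let $\Sigma_\varepsilon$ be the covariance of the noise $\varepsilon_k=A_k\theta^\star-b_k$. Then $\sqrt n(\bar\theta_n-\theta^\star)$ is asymptotically normal with covariance $\Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}$ [15].

The multiplier bootstrap of [10] runs (1.1) from $\theta_0$ on the weighted data $(w_kA_k,w_kb_k)$, producing $\theta_k^{\mathsf b}$ and $\bar\theta_n^{\mathsf b}$. Writing $\mathbb P^{\mathsf b}$ for probability given the data, its error is

$$\Delta_n=\sup_{B\text{ convex}}\Big|\mathbb P^{\mathsf b}\big(\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)\in B\big)-\mathbb P\big(\sqrt n(\bar\theta_n-\theta^\star)\in B\big)\Big|.$$

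Butyrin et al. [3] bound $\Delta_n$ by comparing both laws with a Gaussian whose covariance is

$$\Sigma_n=\frac1n\sum_{k=1}^{n-1}Q_k\Sigma_\varepsilon Q_k^\top,\qquad Q_k=\alpha_k\sum_{i=k}^{n-1}G_{k+1:i},\qquad G_{j:k}=\prod_{i=j}^k(I-\alpha_i\bar A).$$

They assume $\Sigma_\varepsilon\succ0$ and deduce that $\Sigma_n$ is invertible because $\Sigma_\infty$ is. However, the matrices $Q_k$ vary with $k$, so $\Sigma_n$ can be invertible when $\Sigma_\infty$ is not. This raises the question we answer: *for which singular $\Sigma_\varepsilon$ does the bootstrap remain valid, and at what rate?*

Singular noise occurs in standard algorithms, and for GTD2 it always does (Remark 1). The central limit theorem cannot settle the question. The convex distance is affine invariant, so it also detects directions in which the error is much smaller than $n^{-1/2}$.

Our contributions are the following.

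- We prove Berry–Esseen bounds for the average and for its bootstrap version with constants that involve no lower bound on $\Sigma_\varepsilon$ (Theorems 1 and 2). Linear functionals of $\bar\theta_n$ fall into four classes, with four different rates (Proposition 1).
- We give a necessary and sufficient condition for $\Delta_n\to0$ (Theorem 3). Under Kalman's condition we find the exact order of $\mathbb E\Delta_n$, which changes form at $\gamma=2/3$ (Theorem 4).
- We give an online bootstrap that is consistent on all three asymptotically normal classes, and we find its exact rates (Theorem 5). We also obtain confidence intervals whose coverage guarantee is uniform over all noise covariances (Corollary 1).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Later factors in a matrix product stand to the left, and an empty product is $I$. The convex distance between two laws is $\rho$. We write $\rho^{\mathsf b}$ when the first law is taken under $\mathbb P^{\mathsf b}$. The vector $\eta$ is standard normal and independent of everything else, and $\Pi_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$. We set

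$$\tilde A_k=A_k-\bar A,\qquad e_k=\theta_k-\theta^\star,\qquad S_n=n(\bar\theta_n-\theta^\star),\qquad t_n=\sum_{k=1}^n\alpha_k.$$

## 2 Related works

Convex-distance bounds for averaged LSA and its multiplier bootstrap were obtained in [16], with rate $n^{-1/4}$ up to logarithms. The bootstrap rate was improved to $n^{-\gamma/2}$, up to logarithms, in [3]. The best result we know is [4], which proves the rate $n^{-1/2}$ both for approximation by $\mathcal N(0,\Sigma_n)$ and for $\mathbb E\Delta_n$. All three papers assume $\lambda_{\min}(\Sigma_\varepsilon)>0$. Cai, Yang and Zhang [5, Remark 3.7] note that a singular limiting covariance obstructs approximation in convex distance, and they restrict attention to the nondegenerate coordinates.

Failure of the naive bootstrap for degenerate U-statistics is classical, see [1]. For two-way arrays, resampling rows and columns counts the interaction variance three times [14], see also [12]. Our factor of three has a similar origin. Multiplying residuals by centered weights, as our modified recursion does, is the idea of the wild bootstrap [19].

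We use Stein couplings [6]. Lemma 4 is a variant for unbounded increments of the bound of Fang and Röllin [9], and its proof uses smoothing and recursion arguments in the manner of [11, 13]. Exponentially decaying replacement bounds for LSA, and widely scaled test functions for lower bounds, appear in [4]. Berry–Esseen bounds of order one over the standard deviation are known for uniformly elliptic inhomogeneous Markov chains [8]. The chain (1.1) need not be elliptic.

## 3 Main results

**A1.** The $Z_k$ are i.i.d., $-\bar A$ is Hurwitz, $\|A_k\|\le C_A$ and $\|\varepsilon_k\|\le C_\varepsilon$.

By [3, Proposition 1], there are $Q\succ0$ and $a,\alpha_\infty>0$ with $a\alpha_\infty\le1/2$ such that $\|I-\alpha\bar A\|_Q^2\le1-a\alpha$ for $0\le\alpha\le\alpha_\infty$. Here $\|\cdot\|_Q$ is the operator norm induced by $(x^\top Qx)^{1/2}$. Let $\kappa_Q$ be the condition number of $Q$.

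**A2.** $\alpha_k=c_0(k+k_0)^{-\gamma}$, where $\gamma\in(1/2,1)$, $0<c_0\le\alpha_\infty$ and $k_0\ge(16/(ac_0))^{1/(1-\gamma)}$.

**A3.** The variables $u_k=w_k-1$ are i.i.d. and independent of the data, with $\mathbb Eu_k=0$, $\mathbb Eu_k^2=1$ and $|u_k|\le C_u$.

These assumptions hold throughout, and $n\ge3$. Constants $C$, and those in $O(\cdot)$, are *uniform*: they depend only on $d,\gamma,c_0,k_0,a,\kappa_Q,C_A,C_\varepsilon,C_u$ and an upper bound on $\|e_0\|$. The symbols $\lesssim$, $\asymp$ and $\sim$ refer to a fixed problem as $n\to\infty$.

### 3.1 Gaussian approximation for arbitrary noise covariance

Define

$$U=\int_0^\infty e^{-s\bar A}\Sigma_\varepsilon e^{-s\bar A^\top}ds,\qquad \Lambda=\bar A^{-1}\mathbb E[\tilde A_1U\tilde A_1^\top]\bar A^{-\top},\qquad V_n=n\Sigma_n+t_n\Lambda .$$

The matrix $U$ solves $\bar AU+U\bar A^\top=\Sigma_\varepsilon$. The term $t_n\Lambda$, of order $n^{1-\gamma}$, accounts for the multiplicative noise.

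**Theorem 1.** *Let $L\in\mathbb R^{m\times d}$ have orthonormal rows, and put $\sigma=\lambda_{\min}^{1/2}(LV_nL^\top)$. If $\sigma\ge\log n$, then*

$$\rho\big(LS_n,\mathcal N(0,LV_nL^\top)\big)\le C/\sigma .$$

### 3.2 Convergence rates of linear functionals

The matrix $U$ is a controllability Gramian, so its range is

$$\mathcal K=\operatorname{Ran}\,[\Sigma_\varepsilon,\ \bar A\Sigma_\varepsilon,\ \dots,\ \bar A^{d-1}\Sigma_\varepsilon].$$

*Kalman's rank condition* is $\mathcal K=\mathbb R^d$. The space $\mathcal K$ is invariant under $\bar A$ and $\bar A^{-1}$. Hence

$$\mathcal V:=\operatorname{Ran}\Sigma_\infty\ \subset\ \mathcal K\ \subset\ \mathcal K':=\mathcal K+\operatorname{Ran}\Lambda .$$

**Proposition 1.** *Every unit vector $v$ has one of the following types.*

| Type | Condition | $v^\top V_nv$ | Order of $v^\top(\bar\theta_n-\theta^\star)$ |
|---|---|---|---|
| (a) | $v\not\perp\mathcal V$ | $\sim n\,v^\top\Sigma_\infty v$ | $n^{-1/2}$ |
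| (b) | $v\perp\mathcal V$, $v\not\perp\mathcal K$ | $\sim\alpha_n^{-1}v^\top\bar A^{-1}U\bar A^{-\top}v$ | $n^{-1+\gamma/2}$ |
| (c) | $v\perp\mathcal K$, $v\not\perp\mathcal K'$ | $=t_n\,v^\top\Lambda v$ | $n^{-(1+\gamma)/2}$ |
| (d) | $v\perp\mathcal K'$ | $=0$ | at most $n^{-1}$ |

*For types (a)–(c) the quadratic forms shown are positive, and $v^\top S_n/(v^\top V_nv)^{1/2}$ is asymptotically standard normal. For type (d), $v^\top S_n$ is bounded in $L^2$. Moreover, for some problem-dependent $c>0$ and all large $n$,*

$$V_n\succeq c\,\big(n^\gamma\,\Pi_{\mathcal K}+n^{1-\gamma}\,\Pi_{\mathcal K'}\big).\tag{3.1}$$

**Discussion.** The variance of a type (b) functional comes from the last observations, about $1/\alpha_n$ of them. The variance of a type (c) functional comes from products of two noise variables. If either type occurs, the convex distance between $\sqrt n(\bar\theta_n-\theta^\star)$ and its weak limit tends to one, because the limit is carried by $v^\perp$.

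## 4 Multiplier bootstrap for LSA with singular noise

### 4.1 Validity and exact rate

Put $S_n^{\mathsf b}=n(\bar\theta_n^{\mathsf b}-\bar\theta_n)$ and

$$V_n^{\mathsf b}=n\Sigma_n+t_n(3\Lambda+2U).$$

**Theorem 2.** *In the setting of Theorem 1,*

$$\mathbb E\rho^{\mathsf b}\big(LS_n^{\mathsf b},\mathcal N(0,LV_n^{\mathsf b}L^\top)\big)\le C/\sigma .$$

Since $t_n=o(n^\gamma)$, the bootstrap variance is asymptotically correct for types (a) and (b). For type (c) we have exactly $v^\top V_n^{\mathsf b}v=3\,v^\top V_nv$. This leads to the following criterion.

**Theorem 3.** *$\Delta_n\to0$ in probability if and only if*

$$\theta_0-\theta^\star\in\mathcal K\quad\text{and}\quad A_1\mathcal K\subset\mathcal K\ \text{ almost surely}.\tag{4.1}$$

*If (4.1) fails, then $\liminf_n\mathbb E\Delta_n>0$. Thus the bootstrap is consistent for every $\theta_0$ when Kalman's condition holds, and inconsistent for Lebesgue-almost every $\theta_0$ when it fails.*

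**Theorem 4.** *Suppose that Kalman's condition holds and $\Sigma_\varepsilon$ is singular. Then*

$$\mathbb E\Delta_n\asymp\begin{cases}n^{1-2\gamma},&1/2<\gamma<2/3,\\ n^{-\gamma/2},&2/3\le\gamma<1.\end{cases}$$

*The lower bound for $\gamma\ge2/3$ holds for all $\theta_0$ outside an affine hyperplane. The other three bounds hold for all $\theta_0$.*

**Remark 1 (GTD2).** With a single step size, GTD2 [18] is LSA on $\mathbb R^{p}\times\mathbb R^p$ with

$$A_k=\begin{pmatrix}0&-B_k^\top\\ B_k&M_k\end{pmatrix},\qquad b_k=\begin{pmatrix}0\\ c_k\end{pmatrix},$$

where $\bar B=\mathbb EB_k$ is invertible and $\bar M=\mathbb EM_k\succ0$. The solution has the form $(x^\star,0)$, so $\varepsilon_k=(0,B_kx^\star-c_k)$ and $\Sigma_\varepsilon$ is always singular. If $B_kx^\star-c_k$ has nonsingular covariance, Kalman's condition holds, because $\bar A(0,y)=(-\bar B^\top y,\bar My)$. Theorem 4 then applies.

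**Remark 2 (TD learning).** Take three states $0,1,2$ and a discount factor $\lambda\in(0,1)$. State $0$ moves to $1$ or $2$ with equal probability and pays a bounded nonconstant reward. States $1$ and $2$ move to $0$ and pay nothing. Draw transitions $(s,s')$ independently, with $s$ from the stationary law $(1/2,1/4,1/4)$.

Tabular TD(0) has $A_k=\mathbf e_s(\mathbf e_s-\lambda\mathbf e_{s'})^\top$, where the $\mathbf e_s$ are the basis vectors. The noise spans $\mathbf e_0$, and $\mathcal K=\{x:x_1=x_2\}$. The matrix of the transition $1\to0$ maps $\mathbf e_0$ to $-\lambda\mathbf e_1\notin\mathcal K$, so $\mathcal K'=\mathbb R^3$. The difference between the values of states $1$ and $2$ therefore has type (c). The nominal $95\%$ bootstrap interval for it is asymptotically $\sqrt3$ times too long, with limiting coverage about $99.93\%$.

### 4.2 A residual bootstrap

We now apply the multiplier only to the residual at the running average:

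$$\vartheta_k=(I-\alpha_kA_k)\vartheta_{k-1}-\alpha_ku_k(A_k\bar\theta_k-b_k),\qquad\vartheta_0=0,\qquad S_n^{\mathsf r}=\sum_{k=0}^{n-1}\vartheta_k .$$

This recursion is online. It needs no knowledge of $\mathcal V$, $\mathcal K$, $\mathcal K'$ or the rate of convergence.

**Theorem 5.** *In the setting of Theorem 1,*

$$\mathbb E\rho^{\mathsf b}\big(LS_n^{\mathsf r},\mathcal N(0,LV_nL^\top)\big)\le C/\sigma,\qquad \mathbb E\rho^{\mathsf b}(LS_n^{\mathsf r},LS_n)\le C/\sigma .\tag{4.2}$$

*For a fixed problem,*

$$\mathbb E\rho^{\mathsf b}(S_n^{\mathsf r},S_n)\lesssim\begin{cases}n^{-1/2},&\mathcal V=\mathbb R^d,\\ n^{-\gamma/2},&\mathcal V\ne\mathcal K=\mathbb R^d,\\ n^{-(1-\gamma)/2},&\mathcal K\ne\mathcal K'=\mathbb R^d,\end{cases}\tag{4.3}$$

*and each order is attained for all $\theta_0$ outside an affine hyperplane.*

A small enlargement of the interval handles type (d), and also problems close to the boundary between two types.

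**Corollary 1.** *Let $v$ be a unit vector and $\beta\in(0,1)$. Let $\hat q$ be the $(1-\beta)$-quantile under $\mathbb P^{\mathsf b}$ of either $|v^\top S_n^{\mathsf r}|$ or $|v^\top S_n^{\mathsf b}|$. For every $\Sigma_\varepsilon$,*

$$\mathbb P\Big(|v^\top(\bar\theta_n-\theta^\star)|\le\frac{\hat q+\log^2n}{n}\Big)\ge1-\beta-\frac{C}{\sqrt{\log n}} .$$

**Discussion.** If $\Sigma_\varepsilon\succ0$, then $\sigma\asymp\sqrt n$ and $t_n/n=o(n^{-1/2})$. Under A2, Theorems 1 and 2 then recover the two $n^{-1/2}$ bounds of [4] quoted in Section 2. That paper also treats $\gamma=1/2$ and gives a high-probability bound, which we do not. Theorem 4 shows that, from a generic initial point, one missing noise direction destroys the rate $n^{-1/2}$ even when the bootstrap remains consistent. The exponent then tends to zero as $\gamma\downarrow1/2$, whereas the residual bootstrap keeps the exponent $\gamma/2$.

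## 5 Proofs

### 5.1 Technical lemmas

Set $\chi_{jk}=e^{-a|t_k-t_j|/4}$, so that $\|G_{j+1:k}\|\le\sqrt{\kappa_Q}\,\chi_{jk}^2$. Define

$$\Gamma_{j:k}=\prod_{i=j}^k(I-\alpha_iA_i),\qquad \hat Q_k=\alpha_k\sum_{i=k}^{n-1}\Gamma_{k+1:i},$$

$$\xi_k=\varepsilon_k+\tilde A_ke_{k-1},\qquad J_k=-\sum_{j=1}^k\alpha_jG_{j+1:k}\varepsilon_j .$$

The error satisfies both $e_k=(I-\alpha_k\bar A)e_{k-1}-\alpha_k\xi_k$ and $e_k=(I-\alpha_kA_k)e_{k-1}-\alpha_k\varepsilon_k$. Summing each recursion gives

$$S_n=\sum_{k=0}^{n-1}G_{1:k}e_0-\sum_{k=1}^{n-1}Q_k\xi_k=\sum_{k=0}^{n-1}\Gamma_{1:k}e_0-\sum_{k=1}^{n-1}\hat Q_k\varepsilon_k .\tag{5.1}$$

The weighted data $(w_kA_k,w_kb_k)$ satisfy A1 with the same $\bar A$ and $\theta^\star$. We mark their objects by $\mathsf b$, as in $e_k^{\mathsf b}$ and $\hat Q_k^{\mathsf b}$. Lemma 2 below therefore applies to them as well. Their total error is $\sum_{k<n}e^{\mathsf b}_k=S_n+S_n^{\mathsf b}$.

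Solving the recursions for $\theta_k^{\mathsf b}-\theta_k$ and $\vartheta_k$ gives

$$S_n^{\mathsf b}=-\sum_{k=1}^{n-1}\hat Q_ku_k(\varepsilon_k+A_ke_{k-1}^{\mathsf b}),\qquad S_n^{\mathsf r}=-\sum_{k=1}^{n-1}\hat Q_ku_k(\varepsilon_k+A_kS_k/k).\tag{5.2}$$

The next four lemmas are proved in the appendices.

**Lemma 1.** *For $q\in\mathbb R$, $c>0$ and $j\ge1$,*

$$\sum_{k\ge1}k^qe^{-c|t_k-t_j|}\le C_{q,c}\,j^{q+\gamma}.\tag{5.3}$$

*For $1\le k<n$,*

$$Q_k=\bar A^{-1}(I-G_{k+1:n})+O(k^{\gamma-1}).\tag{5.4}$$

*The matrix $\bar G=\sum_{k\ge0}G_{1:k}$ is invertible.*

**Lemma 2.** *For $p\ge2$, $0\le j\le k$ and $k\ge1$,*

$$\|\Gamma_{j+1:k}-G_{j+1:k}\|_p\le C_p\sqrt{\alpha_j}\,\chi_{jk},\qquad \|e_k\|_p\le C_p\sqrt{\alpha_k},\qquad \|e_k-J_k\|_p\le C_p\alpha_k .$$

*Also $\|S_k\|_p\le C_p\sqrt k$ and $\|\mathbb ES_k\|\le C$.*

**Lemma 3.** *The unconditional covariances of $S_n$, $S_n^{\mathsf b}$ and $S_n^{\mathsf r}$ equal $V_n$, $V_n^{\mathsf b}$ and $V_n$ respectively, up to $O(\log n)$. Moreover,*

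$$\sum_k\mathbb E[\hat Q_k\Sigma_\varepsilon\hat Q_k^\top]=V_n+O(\log n),\qquad 2\sum_k\mathbb E[\hat Q^{\mathsf b}_k\Sigma_\varepsilon(\hat Q_k^{\mathsf b})^\top]=V_n+V_n^{\mathsf b}+O(\log n).\tag{5.5}$$

**Lemma 4.** *Let $X_k,Y_k$ be finitely many random vectors in $\mathbb R^m$ with all moments finite. Put $T=\sum_kX_k$ and suppose $\mathbb E[X_k\mid T-Y_k]=0$ for every $k$. Define*

$$\tau_2=\sum_kX_k\otimes Y_k,\qquad\tau_3=\sum_kX_k\otimes Y_k\otimes Y_k,\qquad\tau_4=\sum_k\|X_k\|\|Y_k\|^3.$$

*Suppose that $\delta>0$ satisfies*

$$\|\tau_2-I\|_2\le\delta,\qquad\|\mathbb E\tau_3\|\le\delta,\qquad\|\tau_3-\mathbb E\tau_3\|_2\le\delta^2,$$

$$\mathbb E\tau_4\le\delta^2,\qquad\|\tau_4-\mathbb E\tau_4\|_2\le\delta^3,\qquad\sum_k\mathbb E\big[\|X_k\|\|Y_k\|^3\mathbf 1_{\{\|Y_k\|>\delta\}}\big]\le\delta^3.$$

*Then $\rho(T,\eta)\le C_m\delta$, where $C_m$ depends only on $m$.*

### 5.2 Proofs of Theorem 1, Theorem 2 and (4.2)

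We treat the three statistics together.

**Step 1: couplings.** Choose $V,P_k,P_k',g_k$ from the following table.

| Statistic | $V$ | $P_k$ | $P_k'$ | $g_k$ |
|---|---|---|---|---|
| $S_n-\mathbb ES_n$ | $V_n$ | $Q_k$ | $\hat Q_k$ | $\xi_k$ |
| $S_n^{\mathsf b}$ | $V_n^{\mathsf b}$ | $\hat Q_k$ | $\hat Q_k^{\mathsf b}$ | $u_k(\varepsilon_k+A_ke^{\mathsf b}_{k-1})$ |
| $S_n^{\mathsf r}$ | $V_n$ | $\hat Q_k$ | $\hat Q_k$ | $u_k(\varepsilon_k+A_kS_k/k)$ |

Let $N=(LVL^\top)^{-1/2}L$. Then $NVN^\top=I$, and $\|N\|\le1/\sigma$ because $V\succeq V_n$. Put

$$X_k=-NP_kg_k,\qquad Y_k=-NP_k'g_k,\qquad z_k=(X_k,Y_k).$$

By (5.1) and (5.2), $T=\sum_kX_k$ is $N$ times the statistic.

In the first row, $T-Y_k$ is the value of $T$ when $(A_k,b_k)$ is replaced by $(\bar A,\bar b)$. It does not depend on $Z_k$, while $X_k$ integrates to zero in $Z_k$. In the other two rows, $T-Y_k$ is the value of $T$ at $u_k=0$, while $X_k$ integrates to zero in $u_k$. Hence $\mathbb E[X_k\mid T-Y_k]=0$. In the last two rows this also holds under $\mathbb P^{\mathsf b}$.

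It follows that $\mathbb E\tau_2=\mathbb ETT^\top$, so Lemma 3 gives

$$\|\mathbb E\tau_2-I\|\le C\sigma^{-2}\log n\le C/\sigma.\tag{5.6}$$

**Step 2: second moments.** We claim that

$$\sum_k\mathbb E\|z_k\|^2\le C.\tag{5.7}$$

The $X_k$ are orthogonal, so $\sum_k\mathbb E\|X_k\|^2=\mathbb E\|T\|^2\le C$. This settles the third row.

In the first two rows, $P_k$ is a conditional expectation of $P_k'$, and the pair $(P_k,P_k')$ is independent of $(Z_k,u_k)$. By Lemma 2 and (5.3), $\|P_k'-P_k\|_4\le C\sqrt{\alpha_k}$. Also, $g_k$ is within $C\sqrt{\alpha_k}$ in $L^4$ of $\varepsilon_k$ in the first row and of $u_k\varepsilon_k$ in the second. Therefore

$$\mathbb E\|Y_k-X_k\|^2\le2\operatorname{Tr}\big(N\,\mathbb E[P_k'\Sigma_\varepsilon (P_k')^\top]N^\top\big)+C\alpha_k^2/\sigma^2 .$$

Summing over $k$ and using (5.5) and $\sum_k\alpha_k^2<\infty$ proves (5.7).

**Step 3: replacement bounds.** For deterministic $\omega$, write $F\prec_j\omega$ if

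$$\|F\|\le\omega\,(C+\alpha_j^2R)\quad\text{for some }R\ge0\text{ with }\|R\|_p\le C_p\text{ for all }p .$$

Since $x\le1+x^4$, it is enough to check this with $\sqrt{\alpha_j}$ in place of $\alpha_j^2$. The relation persists when $j$ decreases. By the Minkowski and Hölder inequalities, we may add any number of relations $\prec_j$ and multiply a bounded number of them.

Lemma 2 gives $\Gamma_{j+1:k}\prec_j\chi_{jk}$, $e_{k-1}\prec_k1$ and $S_k/k\prec_k1$. Together with (5.3) and the weighted versions, this shows that $P_k,P_k',g_k\prec_k1$. Thus $z_k\prec_k1/\sigma$.

Let $F^{(j)}$ be $F$ with $(Z_j,u_j)$ replaced by an independent copy, and let $D_jF=F-F^{(j)}$. For $j>k$ we have $D_jg_k=0$ and

$$D_j\hat Q_k=-\alpha_k\hat Q_j(D_jA_j)\Gamma_{k+1:j-1}\prec_k\alpha_k\chi_{jk}.$$

For $j<k$ we have $D_jP_k=D_jP_k'=0$. Moreover, for $i\ge j$,

$$D_je_i=-\alpha_j\Gamma_{j+1:i}D_j\xi_j\prec_j\alpha_j\chi_{ji},\qquad\text{and hence}\qquad D_jS_k\prec_j1 .$$

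The same identities hold for the weighted data. In all three rows we obtain

$$D_jz_k\prec_{j\wedge k}\frac{\omega_{jk}}\sigma,\qquad\omega_{jk}=\mathbf 1_{\{j=k\}}+\alpha_{j\wedge k}\chi_{jk}+\frac1{j\vee k}.\tag{5.8}$$

By (5.3), the symmetric matrix $\Omega=(\omega_{jk})_{1\le j,k<n}$ has row sums at most $C\log n$. It also satisfies $\sum_k\omega_{jk}k^{-1/2}\le Cj^{-1/2}$, so $\|\Omega\|\le C$ by Schur's test.

**Step 4: concentration.** For $q\in\{2,3,4\}$, write $\tau_q=\sum_kf_q(z_k)$. Then

$$\|f_q(z)\|\le\|z\|^q,\qquad\|f_q(z)-f_q(z')\|\le C\|z-z'\|(\|z\|+\|z'\|)^{q-1}.$$

Applying $z_k\prec_k1/\sigma$ to $q-2$ of the factors in $\|z_k\|^q$, and then (5.7), gives

$$\sum_k\mathbb E\|z_k\|^q\le C\sigma^{2-q}\sum_k\big(\mathbb E\|z_k\|^2+\alpha_k^2\sigma^{-2}\big)\le C\sigma^{2-q}.\tag{5.9}$$

In the same way, (5.8) gives

$$\|D_jf_q(z_k)\|\le\sigma^{1-q}\omega_{jk}\big(\|z_k\|+\|z_k^{(j)}\|\big)\big(C+\alpha_{j\wedge k}^2R\big).$$

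Take $L^2$ norms, use $\|z_k\|_4\le C/\sigma$ and $\alpha_{j\wedge k}^2\le\alpha_j^2+\alpha_k^2$, and sum over $k$. With $y_k=\|z_k\|_2+\alpha_k^2$, we get

$$\|D_j\tau_q\|_2\le C\sigma^{1-q}\big\{(\Omega y)_j+\alpha_j^2\sigma^{-1}\log n\big\}.$$

We have $\|y\|\le C$ by (5.7), and $\sigma\ge\log n$. The Efron–Stein inequality therefore yields

$$\|\tau_q-\mathbb E\tau_q\|_2\le C\sigma^{1-q}.\tag{5.10}$$

Finally, $z_k\prec_k1/\sigma$ implies $\mathbb P(\|z_k\|>C_1/\sigma)\le C\alpha_k^4$ for a uniform $C_1$. By the Cauchy–Schwarz inequality,

$$\sum_k\mathbb E\big[\|z_k\|^4\mathbf 1_{\{\|z_k\|>C_1/\sigma\}}\big]\le C\sigma^{-4}\sum_k\alpha_k^2\le C\sigma^{-3}.\tag{5.11}$$

**Step 5: conclusion.** In the first row, (5.6) and (5.9)–(5.11) allow $\delta=C/\sigma$ in Lemma 4. Since $\|N\mathbb ES_n\|\le C/\sigma$, removing the centering costs at most $C/\sigma$. This proves Theorem 1.

In the other two rows, apply Lemma 4 under $\mathbb P^{\mathsf b}$. Compute its six quantities conditionally, truncating the last one at $C_1/\sigma$. Raise them to the powers $1,1,\frac12,\frac12,\frac13,\frac13$ respectively, and let $\delta$ be their sum plus $C_1/\sigma$. This $\delta$ satisfies the hypotheses of the lemma.

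The mean of a conditional variance is at most the variance. Hence Jensen's inequality, (5.6) and (5.9)–(5.11) give $\mathbb E\delta\le C/\sigma$. This proves Theorem 2 and the first bound in (4.2). The second bound follows from the first and Theorem 1. ∎

### 5.3 Proof of Proposition 1

By (5.3) and (5.4), $\sum_k\|Q_k-\bar A^{-1}\|\le Cn^\gamma$. Thus $\Sigma_n\to\Sigma_\infty$, which gives (a).

Fix $M>0$. Uniformly over $k$ with $t_n-t_k\le M$, we have $\alpha_k/\alpha_n\to1$ and $G_{k+1:n}-e^{-(t_n-t_k)\bar A}\to0$. Convergence of Riemann sums then gives

$$\alpha_n\sum_{k<n}G_{k+1:n}\Sigma_\varepsilon G_{k+1:n}^\top\to U,\tag{5.12}$$

$$\alpha_n\sum_{k:\,t_n-t_k\le1}Q_k\Sigma_\varepsilon Q_k^\top\to H:=\int_0^1(I-e^{-s\bar A})\Sigma_\infty(I-e^{-s\bar A})^\top ds.\tag{5.13}$$

For (5.12) we also used that the terms with $t_n-t_k>M$ contribute at most $Ce^{-aM/2}$, by (5.3).

If $v\perp\mathcal V$, then (5.4) gives

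$$v^\top Q_k\Sigma_\varepsilon^{1/2}=-v^\top\bar A^{-1}G_{k+1:n}\Sigma_\varepsilon^{1/2}+O(k^{\gamma-1}).$$

Both $\sum_{k<n}k^{2\gamma-2}$ and $t_n$ are $o(n^\gamma)$, so (5.12) proves (b). The limit is positive because $\bar A^{-1}U\bar A^{-\top}$ has range $\mathcal K$.

Since $Q_k$ is a polynomial in $\bar A$, we have $\operatorname{Ran}\Sigma_n\subset\mathcal K$. This gives (c) and the value in (d). Asymptotic normality in (a)–(c) follows from Theorem 1.

For type (d), $v^\top Q_k\varepsilon_k=0$ almost surely. Also, $v^\top\Lambda v=0$ means that $v^\top\bar A^{-1}\tilde A_k$ almost surely vanishes on $\mathcal K$, which contains $J_{k-1}$. Thus

$$v^\top Q_k\xi_k=v^\top(Q_k-\bar A^{-1})\tilde A_kJ_{k-1}+v^\top Q_k\tilde A_k(e_{k-1}-J_{k-1}).$$

By Lemmas 1 and 2,

$$\operatorname{Var}(v^\top S_n)\le C\sum_k\big\{\alpha_k(k^{2\gamma-2}+\chi_{kn})+\alpha_k^2\big\}\le C,$$

and the mean of $v^\top S_n$ is bounded too.

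It remains to prove (3.1). If $v^\top Hv=0$, then $v^\top\bar A^{-1}(I-e^{-s\bar A})\Sigma_\varepsilon=0$ on $[0,1]$. Differentiating repeatedly at $s=0$ gives $v\perp\mathcal K$. So $H$ is positive definite on $\mathcal K$, and (5.13) gives $n\Sigma_n\succeq cn^\gamma\Pi_{\mathcal K}$ for large $n$. Since $\Pi_{\mathcal K}+\Lambda$ has range $\mathcal K'$ and $t_n\asymp n^{1-\gamma}\le n^\gamma$, (3.1) follows. ∎

### 5.4 Proofs of the remaining results of Section 4

In the proofs of Theorems 3 and 4 and of (4.3), constants may depend on the problem. We have $\Delta_n=\rho^{\mathsf b}(S_n^{\mathsf b},S_n)$. For a Lipschitz function $f$ with integrable derivative, integration by parts gives

$$|\mathbb Ef(v^\top S_n)-\mathbb Ef(v^\top S_n^{\mathsf b})|\le\|f'\|_{L^1(\mathbb R)}\,\mathbb E\Delta_n\qquad\text{for all }v\in\mathbb R^d.\tag{5.14}$$

**Proof of Theorem 3.** Assume (4.1). By induction, all $e_k$ and $e_k^{\mathsf b}$ lie in $\mathcal K$ almost surely. If $\mathcal K=\{0\}$, then $\Delta_n=0$. Otherwise, choose $L$ with row space $\mathcal K$, so that $\sigma^2\gtrsim n^\gamma$ by (3.1).

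By [7, Theorem 1.1], the total variation distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is at most $\frac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Combining this with Theorems 1 and 2,

$$\mathbb E\Delta_n\lesssim\sigma^{-1}+t_n\sigma^{-2}\lesssim n^{-\gamma/2}+n^{1-2\gamma}\to0.\tag{5.15}$$

Next, suppose that $\mathcal K$ is not almost surely invariant under $A_1$. If $\operatorname{Ran}\Lambda$ were contained in $\mathcal K$, we would have $\bar A^{-1}\tilde A_1\mathcal K\subset\mathcal K$ almost surely, and hence $A_1\mathcal K\subset\mathcal K$. So $\mathcal K'\neq\mathcal K$, and a vector $v$ of type (c) exists. Theorems 1 and 2 with $L=v^\top$ give

$$\liminf_n\mathbb E\Delta_n\ge\rho\big(\mathcal N(0,1),\mathcal N(0,3)\big)>0.$$

Finally, suppose that $\mathcal K$ is invariant but $e_0\notin\mathcal K$. The invertible matrix $\bar G$ maps $\mathcal K$ onto itself, so there is $v\perp\mathcal K$ with $\mu=v^\top\bar Ge_0\ne0$. Invariance gives $v^\top e_k=v^\top\Gamma_{1:k}e_0$ and $v^\top e^{\mathsf b}_k=v^\top\Gamma^{\mathsf b}_{1:k}e_0$. By Lemma 2, both $v^\top S_n$ and $v^\top S_n^{\mathsf b}$ are bounded in $L^2$. Their means are $\mu+o(1)$ and $0$.

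Apply (5.14) to $f(x)=\max(-M,\min(x,M))$. This gives

$$|\mu|-o(1)\le2M\,\mathbb E\Delta_n+C/M.$$

Taking $M$ large and fixed shows that $\liminf_n\mathbb E\Delta_n>0$. Since $\Delta_n\le1$, this rules out convergence to zero in probability. ∎

**Proof of Theorem 4.** The upper bounds follow from (5.15). For the lower bounds, fix a unit vector $v\perp\mathcal V$. It has type (b), so $s_n^2:=v^\top V_nv\asymp n^\gamma$. Since $U\succ0$,

$$\frac{v^\top V_n^{\mathsf b}v}{s_n^2}-1=\frac{2t_n\,v^\top(\Lambda+U)v}{s_n^2}\asymp n^{1-2\gamma}.\tag{5.16}$$

For $L=v^\top$, the normal laws in Theorems 1 and 2 are therefore at a distance of order $n^{1-2\gamma}$. When $\gamma<2/3$, this dominates the approximation errors $O(1/s_n)$, which proves the first lower bound.

Now let $\gamma\ge2/3$, and suppose that $\mu=v^\top\bar Ge_0\ne0$. Since $\bar G$ is invertible, this excludes one affine hyperplane of initial points. Take a smooth compactly supported function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$. For $M\ge1$, put

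$$\psi_M(x)=\psi(x/M),\qquad f(x)=x\psi_M(x)-\psi_M'(x).$$

Use the first coupling of Section 5.2 with $L=v^\top$, and write $W=v^\top S_n/s_n=T+\mathbb EW$. Then

$$\mathbb E[T\psi_M(W)]=\sum_k\mathbb E\big[X_k\{\psi_M(W)-\psi_M(W-Y_k)\}\big]=\mathbb E[\tau_2\psi_M'(W)]+O\Big(M^{-2}\sum_k\mathbb E\|z_k\|^3\Big).$$

By (5.6), (5.9) and (5.10), with a constant independent of $M$,

$$\mathbb Ef(W)=\mathbb EW\cdot\mathbb E\psi_M(W)+O\big((Ms_n)^{-1}\big).\tag{5.17}$$

Here $s_n\mathbb EW\to\mu$, and $\mathbb E\psi_M(W)\ge1-C/M^2$ by Chebyshev's inequality.

Since $\gamma\ge2/3$, the quantity in (5.16) is $O(1/s_n)$. So (5.6), (5.9) and (5.10) remain true for the second coupling when it is normalized by $s_n$. Hence (5.17) also holds for $W^{\mathsf b}=v^\top S_n^{\mathsf b}/s_n$, which has mean zero.

For a large fixed $M$ and all large $n$, we conclude that

$$|\mathbb Ef(W)-\mathbb Ef(W^{\mathsf b})|\ge\frac{|\mu|}{2s_n}.$$

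By (5.14), $\mathbb E\Delta_n\gtrsim1/s_n\asymp n^{-\gamma/2}$. ∎

**Proof of (4.3).** The upper bounds follow from (4.2) with $L=I$, using $\Sigma_n\to\Sigma_\infty$ in the first case and (3.1) in the other two.

For the lower bounds, fix $v$ of type (a), (b) or (c) in the respective cases. Put $s_n^2=v^\top V_nv$ and suppose that $v^\top\bar Ge_0\ne0$. The third coupling is already normalized by $s_n$, so (5.17) holds for $v^\top S_n^{\mathsf r}/s_n$ for every $\gamma$. This variable has mean zero. The preceding argument then gives $\mathbb E\rho^{\mathsf b}(S_n^{\mathsf r},S_n)\gtrsim1/s_n$, which is the stated order. ∎

**Proof of Corollary 1.** Let $\sigma^2=v^\top V_nv$ and $\kappa=(\log n)^{-1/2}$. We may assume $\kappa<1-\beta$, since otherwise the claim is trivial.

If $\sigma<\log n$, then Lemmas 2 and 3 give $\mathbb E|v^\top S_n|^2\le C\log^2n$, and Chebyshev's inequality suffices.

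If $\sigma\ge\log n$, combine Markov's inequality with Theorem 2 or (4.2). With probability at least $1-C\kappa$, the bootstrap law is within $\kappa$ of a centered normal law with variance at least $\sigma^2$. On this event $\hat q\ge q_0$, where $q_0$ is the $(1-\beta-\kappa)$-quantile of $\sigma|\eta|$. By Theorem 1, $\mathbb P(|v^\top S_n|\le q_0)\ge1-\beta-C\kappa$. A union bound completes the proof. ∎

## 6 Conclusion

We have shown that controllability of $(\bar A,\Sigma_\varepsilon)$ decides whether the multiplier bootstrap for LSA is valid in convex distance, and we have found its exact rate for controllable singular noise. The residual bootstrap removes the variance inflation, with an error bounded by a uniform constant over the smallest standard deviation of the summed errors. We have not tracked the dependence on $d$. Other open directions are Markovian data and estimation of the law of type (d) functionals, for which we give only conservative intervals.

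## References

[1] M. A. Arcones and E. Giné. On the bootstrap of U and V statistics. *Ann. Statist.* 20, 1992.

[2] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.

[3] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov, Q.-M. Shao and Z.-S. Zhang. Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375, 2025.

[4] B. Butyrin, E. Moulines, A. Naumov and S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.

[5] Z.-J. Cai, J.-C. Yang and Z.-S. Zhang. Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022, 2026.

[6] L. H. Y. Chen and A. Röllin. Stein couplings for normal approximation. arXiv:1003.6039, 2010.

[7] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

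[8] D. Dolgopyat and Y. Hafouta. A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probab. Theory Related Fields* 186, 2023.

[9] X. Fang and A. Röllin. Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. *Bernoulli* 21, 2015.

[10] Y. Fang, J. Xu and L. Yang. Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19, 2018.

[11] F. Götze. On the rate of convergence in the multivariate CLT. *Ann. Probab.* 19, 1991.

[12] K. Menzel. Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2021.

[13] I. Nourdin, G. Peccati and X. Yang. Multivariate normal approximation on the Wiener space: new bounds in the convex distance. *J. Theoret. Probab.* 35, 2022.

[14] A. B. Owen. The pigeonhole bootstrap. *Ann. Appl. Stat.* 1, 2007.

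[15] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[16] S. Samsonov, E. Moulines, Q.-M. Shao, Z.-S. Zhang and A. Naumov. Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS* 37, 2024.

[17] M. Schulte and J. E. Yukich. Multivariate second order Poincaré inequalities for Poisson functionals. *Electron. J. Probab.* 24, 2019.

[18] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

[19] C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* 14, 1986.

## Appendix A. Proofs of the moment and covariance lemmas

Estimates like those in Lemmas 1 and 2 appear in [3, 4]. We include proofs to show that the constants are uniform.

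**Proof of Lemma 1.** For $1\le j\le k$,

$$\log(k/j)\le C\sum_{i=j+1}^ki^{\gamma-1}\alpha_i.\tag{A.1}$$

Since $i^{\gamma-1}\to0$, it follows that $(k/j)^{q+\gamma}\le C_{q,c}\,e^{c|t_k-t_j|/2}$ for all $j,k\ge1$. Comparison with an integral gives $\sum_k\alpha_ke^{-c|t_k-t_j|/2}\le C_c$. Together with $k^{-\gamma}\le C\alpha_k$, these bounds prove (5.3).

Telescoping gives $\sum_{i=k}^{n-1}\alpha_{i+1}G_{k+1:i}=\bar A^{-1}(I-G_{k+1:n})$. By (A.1),

$$0\le\alpha_k-\alpha_{i+1}\le C\alpha_kk^{\gamma-1}(t_{i+1}-t_k).$$

Multiplying by $\|G_{k+1:i}\|$ and summing with (5.3) proves (5.4).

Let $d_k=\alpha_{k+1}^{-1}-\alpha_k^{-1}$, which lies in $[0,a/16]$ by A2. Let $p_k=\prod_{i=1}^k(1-a\alpha_i/2)$, so that $\|G_{1:k}\|_Q\le p_k$. Summation by parts gives

$$\bar A\bar G=\alpha_1^{-1}I+\sum_{k\ge1}d_kG_{1:k},\qquad\frac a2\sum_{k\ge0}p_k=\alpha_1^{-1}+\sum_{k\ge1}d_kp_k.$$

By the second identity, $\sum_kd_kp_k\le\frac18(\alpha_1^{-1}+\sum_kd_kp_k)$, so $\sum_kd_kp_k\le\alpha_1^{-1}/7$. The first identity then gives $\|\alpha_1\bar A\bar G-I\|_Q\le1/7$, and $\bar G$ is invertible. ∎

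**Proof of Lemma 2.** We use Burkholder's inequality in the form $\|\sum_iF_i\|_p^2\le C_p\sum_i\|F_i\|_p^2$ for martingale differences $F_i$. Apply it to

$$\Gamma_{j+1:k}-G_{j+1:k}=-\sum_{i=j+1}^k\alpha_iG_{i+1:k}\tilde A_i\Gamma_{j+1:i-1}.$$

The numbers $m_k=e^{a(t_k-t_j)}\|\Gamma_{j+1:k}\|_p^2$ then satisfy $m_k\le C+C_p\sum_{i=j+1}^k\alpha_i^2m_{i-1}$. Since $\sum_i\alpha_i^2<\infty$, Gronwall's inequality gives $m_k\le C_p$. Substituting this back,

$$\|\Gamma_{j+1:k}-G_{j+1:k}\|_p^2\le C_p\,\alpha_j(t_k-t_j)e^{-a(t_k-t_j)}\le C_p\,\alpha_j\chi_{jk}^2.$$

Next, we have

$$e_k=\Gamma_{1:k}e_0-\sum_{j=1}^k\alpha_j\Gamma_{j+1:k}\varepsilon_j,\qquad e_k-J_k=G_{1:k}e_0-\sum_{j=1}^k\alpha_jG_{j+1:k}\tilde A_je_{j-1}.$$

The first sum is a martingale in reversed time, and the second is a martingale in forward time. The initial terms decay faster than any power of $k$. Burkholder's inequality and (5.3) bound the squared $L^p$ norms first by $C_p\alpha_k$ and then by $C_p\alpha_k^2$. The bounds on $S_k$ follow in the same way from the first identity in (5.1). ∎

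**Proof of Lemma 3.** Put $\Xi_k=\mathbb Ee_ke_k^\top$ and $\mathcal B(X)=\mathbb E[\tilde A_1X\tilde A_1^\top]$. Independence gives

$$\mathbb E\xi_k\xi_k^\top=\Sigma_\varepsilon+\mathcal B(\Xi_{k-1})+O(\|\mathbb Ee_{k-1}\|),$$

and $\mathbb Ee_k=G_{1:k}e_0$ decays faster than any power of $k$. Since $\|\Xi_k\|\le C\alpha_k$ and $\alpha_k^2\le C/k$,

$$\Xi_k=(I-\alpha_k\bar A)\Xi_{k-1}(I-\alpha_k\bar A)^\top+\alpha_k^2\Sigma_\varepsilon+O(\alpha_k/k).$$

By the Lyapunov equation for $U$, the sequence $\alpha_kU$ satisfies the same relation. Subtracting, iterating and using (5.3) gives $\Xi_k=\alpha_kU+O(1/k)$. Hence

$$\operatorname{Cov}(S_n)=\sum_kQ_k\big\{\Sigma_\varepsilon+\alpha_k\mathcal B(U)+O(1/k)\big\}Q_k^\top=V_n+O(\log n).\tag{A.2}$$

The last step uses $\sum_k\alpha_k\|Q_k-\bar A^{-1}\|\le C\log n$, which follows from Lemma 1.

Now apply (A.2) to the weighted data. Their noise is $w_k\varepsilon_k$, and their centered matrix is $w_k\tilde A_k+u_k\bar A$. Thus $\Sigma_\varepsilon$ and $U$ are doubled, $\mathcal B(X)$ becomes $2\mathcal B(X)+\bar AX\bar A^\top$, and $\Lambda$ becomes $4\Lambda+2U$. Therefore

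$$\operatorname{Cov}(S_n+S_n^{\mathsf b})=2n\Sigma_n+t_n(4\Lambda+2U)+O(\log n)=V_n+V_n^{\mathsf b}+O(\log n).\tag{A.3}$$

By (5.2), $S_n^{\mathsf b}$ has mean zero given the data, so it is uncorrelated with $S_n$. Subtracting (A.2) from (A.3) gives the claim for $S_n^{\mathsf b}$.

The matrices $V_n$, $V_n^{\mathsf b}$, $\hat Q_k$ and $\hat Q_k^{\mathsf b}$ do not depend on $\theta_0$. Take $\theta_0=\theta^\star$ in (A.2) and (A.3), and use the second identity in (5.1), whose summands are orthogonal. This gives (5.5).

Finally, return to a general $\theta_0$. The vector $S_k$ is independent of $Z_k$, with $\|\mathbb ES_k\|\le C$ and $\mathbb E\|S_k\|^2\le Ck$. So $\varepsilon_k+A_kS_k/k$ has second moment matrix $\Sigma_\varepsilon+O(1/k)$, and it is independent of $\hat Q_k$. The claim for $S_n^{\mathsf r}$ now follows from (5.2) and (5.5). ∎

## Appendix B. Proof of Lemma 4

Constants in this proof depend only on $m$. Write $\rho=\rho(T,\eta)$. We use two standard facts.

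First, $\mathbb P(\operatorname{dist}(\eta,\partial B)\le x)\le Cx$ for every convex set $B$ and $x>0$ [2]. This shell is a difference of two nested convex sets, so

$$\mathbb P(\operatorname{dist}(T,\partial B)\le x)\le2\rho+Cx.\tag{B.1}$$

Second, by the smoothing inequality ([11, Lemma 2.11], [17, Lemma 2.2]), there is $C_0\ge1$ such that

$$\rho\le C_0\Big\{\rho\Big(\sqrt{1-r_0^2}\,T+r_0\eta,\ \eta\Big)+r_0\Big\}\qquad\text{for }0<r_0\le1/2.\tag{B.2}$$

Take $r_0=\rho/(2C_0)$. If $r_0<\delta$, the lemma holds, so assume $\delta\le r_0$. Fix a convex set $B$. For $0\le s\le1-r_0^2$, put

$$r=\sqrt{1-s},\qquad h_s(x)=\mathbb P(\sqrt s\,x+r\eta\in B).$$

Note that $\rho\le2C_0r$. By (B.2), it suffices to prove

$$\int_0^{1-r_0^2}|\partial_s\mathbb Eh_s(T)|\,ds\le C\delta.\tag{B.3}$$

**Derivative bounds.** For $i=2,3,4$, let $H_i$ be the $i$-th Hermite tensor. Then

$$\nabla^ih_s(x)=s^{i/2}r^{-i}\,\mathbb E[\mathbf 1_B(\sqrt s\,x+r\eta)H_i(\eta)],\qquad\sup_x\|\nabla^ih_s(x)\|\le Csr^{-i}.\tag{B.4}$$

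Let $\Phi_i=\sup_{\|y\|\le r_0}\|\nabla^ih_s(T+y)\|$. We claim that

$$\mathbb E\Phi_i\le Csr^{1-i}.\tag{B.5}$$

For $s\le1/2$ this follows from (B.4). For $s>1/2$, we may subtract $\mathbf 1_B(\sqrt s\,T)$ from the indicator in (B.4), because $\mathbb EH_i(\eta)=0$. At $x=T+y$ with $\|y\|\le r_0$, the difference vanishes unless $\operatorname{dist}(\sqrt s\,T,\partial B)\le r(1+\|\eta\|)$. Given $\eta$, this event has probability at most $Cr(1+\|\eta\|)$, by (B.1) and $\rho\le2C_0r$. This proves (B.5). Combining (B.4) and (B.5) also gives $\|\Phi_2\|_2\le Csr^{-3/2}$.

We further have

$$\|\mathbb E\nabla^3h_s(T)\|\le Cs(1+\rho r^{-3}).\tag{B.6}$$

Indeed, conditioning on $\eta$ in (B.4) shows that replacing $T$ by an independent standard normal vector changes the mean by at most $Cs\rho r^{-3}$. After this replacement, the mean is the third derivative at zero of $y\mapsto\mathbb P(\sqrt s\,y+\eta\in B)$, whose norm is at most $Cs^{3/2}$.

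**Interpolation.** The function $h_s$ satisfies $2s\,\partial_sh_s=\langle x,\nabla h_s\rangle-\operatorname{Tr}\nabla^2h_s$. The coupling hypothesis gives

$$\mathbb E\langle T,\nabla h_s(T)\rangle=\sum_k\mathbb E\langle X_k,\nabla h_s(T)-\nabla h_s(T-Y_k)\rangle .$$

Expanding around $T$, we obtain

$$2s\,\partial_s\mathbb Eh_s(T)=\mathbb E\langle\tau_2-I,\nabla^2h_s(T)\rangle-\tfrac12\mathbb E\langle\tau_3,\nabla^3h_s(T)\rangle+\mathcal R_s .$$

The first term is at most $Cs\delta r^{-3/2}$ in absolute value, by the Cauchy–Schwarz inequality. In the second term, split $\tau_3$ into its mean and its fluctuation. Then (B.6) and (B.4) bound it by $Cs\{\delta(1+\rho r^{-3})+\delta^2r^{-3}\}$.

In the Taylor remainder $\mathcal R_s$, separate the indices with $\|Y_k\|\le\delta\le r_0$ from the others, and split $\tau_4$ in the same way as $\tau_3$. By (B.4) and (B.5),

$$|\mathcal R_s|\le C\,\mathbb E[\tau_4\Phi_4]+Cs\delta^3r^{-4}\le Cs\big(\delta^2r^{-3}+\delta^3r^{-4}\big).$$

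Since $|ds|=2r\,dr$, the integral in (B.3) is at most

$$C\int_{r_0}^1\big(\delta r^{-3/2}+\delta\rho r^{-3}+\delta^2r^{-3}+\delta^3r^{-4}\big)\,r\,dr\le C\Big(\delta+\frac{\delta\rho}{r_0}+\frac{\delta^2}{r_0}+\frac{\delta^3}{r_0^2}\Big).$$

As $\rho=2C_0r_0$ and $\delta\le r_0$, the right-hand side is at most $C\delta$. ∎
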